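# ON NECESSARY AND SUFFICIENT CONDITIONS FOR $L_p$ SERIES RATES OF TRIMMED $L$-ESTIMATES

Claude

*Autonomous unpublished manuscript*

## Summary

Let $G_n$ be the distribution function of a standardized $L$-estimate with weight function $J$. Ahmad (1983) obtained the series rate $\sum n^{-1+\delta/2}\|G_n-\Phi\|_p<\infty$, $0\le\delta<1$, for $J$ with a Hölder continuous derivative. We determine how much of this smoothness can be removed, for trimmed weights and populations with a finite moment of some positive order. For each $0\le\alpha<1$ we characterize the populations for which the series converges for every nondegenerate $J$ that is Hölder of order $\alpha$ (bounded, if $\alpha=0$). If $\alpha>\delta$ there is no restriction. The quantile density must lie locally in the Besov space $B^{\delta-\alpha}_{1,1}$ if $0<\alpha\le\delta$, and in the Hardy–Sobolev space of order $\delta$ if $\alpha=0<\delta$. Otherwise one nonnegative continuous $J$ in the class makes the series diverge for all $1\le p\le\infty$, however the estimate is centered and scaled. For $\alpha=\delta=0$ the answer depends on the scaling, and is found for both the asymptotic and the exact standard deviation.

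*AMS subject classification:* Primary 60F05, 62G30; Secondary 42B30.

*Key words and phrases:* $L_p$-rates, series rates, $L$-estimates, lower bounds, Hardy spaces.

## 1. Introduction and two characterization theorems

Let $X_1,\dots,X_n$ be a sample from a distribution function (d.f.) $F$, with empirical d.f. $F_n$, and let $T(F)=\int_0^1F^{-1}(u)J(u)\,du$. Write $\mu$ for the Lebesgue–Stieltjes measure of $Q=F^{-1}$ on $(0,1)$, and $q$ for its density when there is one. Put
$$W_n=n^{1/2}(T(F_n)-T(F)),\qquad \sigma^2=\iint J(s)J(t)\,[\min(s,t)-st]\,d\mu(s)\,d\mu(t).$$
If $\sigma>0$, let $G_n$ be the d.f. of $W_n/\sigma$. With $\Phi$ the standard normal d.f., we study the assertion
$$\sum_n n^{-1+\delta/2}\|G_n-\Phi\|_p<\infty, \tag{1.1}$$
in which finitely many terms are always disregarded.

For sums of independent, identically distributed variables, Heyde [11] showed that (1.1) with $p=\infty$ is equivalent to a moment condition. At $\delta=0$ the condition weakens when the scaling may vary with $n$; see Egorov [7]. For $L$-estimates, Ahmad [1, Remark 2.1], building on Boos and Serfling [4], derived (1.1) for $p<\infty$ when $J'$ is Hölder continuous.

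The rate $n^{-1/2}$ for $p=\infty$ is known for Lipschitz $J$ under moment conditions (Helmers [10], Chen and Shao [5]), and for general trimmed weights when $Q$ is smooth (Bjerve [3]). Gribkova [9] reviews this literature. Anastassiou and Rychlik [2] estimate the bias under mild smoothness of $J$. The recent optimal bounds of Jing, Liu, Wang and Zhou [12] concern statistics of fixed Hoeffding order, which $T(F_n)$ in general is not. These works give sufficient conditions. We know of no earlier converse to (1.1) for $L$-estimates with rough weights.

**Throughout, $E|X_1|^\kappa<\infty$ for some $\kappa>0$, and $0\le\alpha,\delta<1$.** Let $\mathcal J_\alpha$ consist of the bounded Borel functions that vanish outside a compact subinterval of $(0,1)$ and, if $\alpha>0$, are Hölder of order $\alpha$. The norm $|J|_\alpha$ is $\sup|J|$, plus the Hölder constant if $\alpha>0$. "Lipschitz" always means of order one.

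A *cutoff* is a function $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. We regard $\nu=\chi\mu$ as a measure on the circle $\mathbb T=\mathbb R/\mathbb Z$. For measures, $\|\cdot\|_1$ is total variation. Fix an even $C^\infty$ function $\varphi$ equal to 1 on $[-1,1]$ and to 0 outside $(-2,2)$. Let $S_k$ multiply the $j$th Fourier coefficient by $\varphi(j/2^k)$, and set
$$\Delta_0=S_0,\qquad \Delta_k=S_k-S_{k-1},\qquad \nu_k=\Delta_k\nu .$$
Let $D_0$ multiply the $j$th coefficient by $|j|^\delta$ (by 0 if $j=0$), and let $D_1P$ be the conjugate function of $D_0P$. Define
$$\Lambda_m(\nu)=\begin{cases}\sum_{k=0}^m2^{k(\delta-\alpha)}\|\nu_k\|_1,&\alpha>0,\\[2pt] \|D_0S_m\nu\|_1+\|D_1S_m\nu\|_1,&\alpha=0.\end{cases}$$

CONDITION $H(\alpha,\delta)$: For every cutoff $\chi$, $\sup_m\Lambda_m(\chi\mu)<\infty$.

This always holds if $\alpha>\delta$. If $0<\alpha\le\delta$, it says that $q$ exists and is locally in $B^{\delta-\alpha}_{1,1}$. If $\alpha=0$, it says that $q$ exists and that $D_0(\chi q)$ and its conjugate are integrable, so that $q$ has locally $\delta$ derivatives in the Hardy space $H^1$. Here we use the F. and M. Riesz theorem: a measure whose negative Fourier coefficients vanish is absolutely continuous.

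**THEOREM 1.1.** *Let $(\alpha,\delta)\ne(0,0)$.*

(i) *If $H(\alpha,\delta)$ holds, then (1.1) holds for every $J\in\mathcal J_\alpha$ with $\sigma>0$ and every $1\le p\le\infty$.*

(ii) *If $H(\alpha,\delta)$ fails, there is a continuous $J\in\mathcal J_\alpha$ with $J\ge0$, $\int J=1$ and $\sigma>0$ for which (1.1) fails for every $1\le p\le\infty$. It still fails when $G_n$ is replaced by the d.f. of $(W_n-b_n)/\tau_n$, for any constants $b_n$ and $\tau_n>0$.*

The remaining case requires a different condition.

CONDITION $U$: For every cutoff $\chi$ and $\nu=\chi\mu$, the norms $\|\sum_m\zeta_m(\nu-S_m\nu)\|_1$ are bounded over all finite real sequences with $|\zeta_m|\le1$.

**THEOREM 1.2.** *Let $\alpha=\delta=0$.*

(i) *If $U$ holds, then (1.1) holds for every $J\in\mathcal J_0$ with $\sigma>0$ and every $1\le p\le\infty$. If $U$ fails, then (1.1) fails for all these $p$ for some continuous $J\in\mathcal J_0$ with $J\ge0$ and $\sigma>0$.*

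(ii) *If $G_n$ is instead the d.f. of $W_n/(\operatorname{Var}W_n)^{1/2}$, both parts of Theorem 1.1 hold with $H(0,0)$. This condition is equivalent to Szegő's condition*
$$\int_{Q(a)}^{Q(b)}\log F'(x)\,dx>-\infty\qquad\text{for all }0<a<b<1, \tag{1.2}$$
*where $F'$ is the almost everywhere derivative.*

*Remark 1.1.* For arbitrary $F$, the smoothness of a trimmed $J$ in [1] may thus be lowered to any order exceeding $\delta$. It cannot be lowered to order $\delta$ for any $F$ whose quantile measure $\mu$ is not absolutely continuous.

*Remark 1.2.* The conditions are necessary for the class $\mathcal J_\alpha$, not for each individual $J$. The sufficiency parts do not cover untrimmed weights.

The lower bound rests on one observation. When smooth measures of the skewness and kurtosis of $W_n$ are summed over $n$ with weights $n^{-1+\delta/2}$, they reproduce, to first order in a perturbation of $J$, the operators $D_1$ and $D_0$.

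## 2. An expansion and the sufficiency part

Write $h=n^{-1/2}$ and $\|\xi\|_{(r)}=(E|\xi|^r)^{1/r}$. The letters $c,C$ denote positive constants. Let $B$ be a Brownian bridge, and extend $B$ and $J$ periodically. The variable
$$M=1+\sup_{s\ne t}|B(s)-B(t)|/|s-t|^{1/3}$$
dominates $\sup|B|$ and has all moments. Put
$$Y_h(J,\nu)=\int d\nu(t)\int_0^{B(t)}J(t+hz)\,dz .$$

Fix $[a,b]\subset(0,1)$ and a cutoff $\chi_1$ equal to 1 near $[a,b]$. We show in the appendix that, for each $n$, the sample and $B$ can be coupled so that
$$\|W_n+Y_h(J,\chi_1\mu)\|_{(r)}\le C_r|J|_0\,h\log n \tag{2.1}$$
for $r\ge1$, $n\ge n_0(r)$, and all $J\in\mathcal J_0$ vanishing outside $[a,b]$.

For a Schwartz function $\theta$, put $\theta_k(x)=2^k\theta(2^kx)$. Convolutions are taken over $\mathbb R$. Fix an even real Schwartz function $\psi$ whose Fourier transform is 1 for $1/2\le|\xi|\le2$ and vanishes unless $1/4<|\xi|<4$. For $k\ge1$ we have $\nu_k=\psi_k*\nu_k$. Define
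$$J_k=\psi_k*J,\qquad J_k^*(x)=\sup_y\frac{|J_k(x+y)|}{(1+2^k|y|)^{3/4}},\qquad \lambda_k=\int_{\mathbb T}J_k^*|\nu_k|,$$
$$\varepsilon(h)=\sum_{k\ge1}\min\{2^kh,(2^kh)^{-1/4}\}\,\lambda_k .$$
The maximal function $J_k^*$ is that of Peetre [14]. Splitting the sum over $n$ at $4^k$ gives
$$\sum_nn^{-1+\delta/2}\varepsilon(n^{-1/2})\le C\sum_k2^{k\delta}\lambda_k . \tag{2.2}$$
Moreover,
$$\sum_{k=1}^{m-1}2^{k\delta}\lambda_k\le C|J|_\alpha\Lambda_m(\nu). \tag{2.3}$$
For $\alpha>0$ this follows from $J_k^*\le C|J|_\alpha2^{-k\alpha}$. The case $\alpha=0$ is proved in the appendix.

**LEMMA 2.1.** *Let $\nu$ be a finite measure on $\mathbb T$ with $\|\nu_k\|_1=O(2^{-ks})$, where $s\ge0$ and $\alpha+s<1$. Let $J$ be periodic with $|J|_\alpha\le1$ and $\sum\lambda_k<\infty$. Assume that $J$ is continuous or that $\nu$ is absolutely continuous. Put*
$$\gamma=\frac{1+3(\alpha+s)}4,\qquad L=\int JB\,d\nu,\qquad L_h=L-\sum_{2^kh>1}\int BJ_k\nu_k .$$
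*Then $Y_h(J,\nu)=L_h+V_h+R_h$, where*
$$|V_h|\le CM^3\varepsilon(h),\qquad \|R_h\|_{(r)}\le C_rh^\gamma\quad(r\ge1). \tag{2.4}$$
*If $2^mh\le1<2^{m+1}h$, then also*
$$L_h=\int JB\,S_m\nu+O(Mh^{1/3}). \tag{2.5}$$
*The constants do not depend on $J$.*

PROOF. Let $u(t)=\int_0^{B(t)}[J(t+hz)-J(t)]\,dz$. Either $u$ is continuous or $S_k\nu\to\nu$ in $L_1$. Hence $Y_h-L=\sum_{k\ge0}\int u\nu_k$. We use the following estimate, proved in the appendix for every bounded $J$:
$$\Big\|\sup_{0\le v\le1}\Big|\int_0^vu(t)\,dt\Big|\Big\|_{(r)}\le C_r|J|_0\,h. \tag{2.6}$$

First let $2^k\le h^{-3/4}$, and split $J$ into $S_kJ$ and $J-S_kJ$. The first part has Lipschitz constant $O(2^{k(1-\alpha)})$, so it contributes $O(M^2h2^{k(1-\alpha)})$ to $u$. The second part is $O(2^{-k\alpha})$. For it, integrate by parts and use (2.6) and Bernstein's inequality $\|\nu_k'\|_1\le C2^k\|\nu_k\|_1$. Together these give
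$$\Big\|\int u\nu_k\Big\|_{(r)}\le C_rh2^{k(1-\alpha-s)}.$$
The sum over these $k$ is $O(h^\gamma)$.

For $2^k>h^{-3/4}$, write $\int u\nu_k=\int(\psi_k*u)\nu_k$. Replacing the upper limit $B(t)$ by $B(x)$ in the convolution gives
$$\psi_k*u(x)=\int_0^{B(x)}[J_k(x+hz)-J_k(x)]\,dz+O(M^2h^\alpha2^{-k/3}). \tag{2.7}$$
Integrated against $\nu_k$ and summed, the errors are $O(M^2h^{\alpha+(1+3s)/4})=O(M^2h^\gamma)$. These errors and the terms with $2^k\le h^{-3/4}$ form $R_h$.

Let $K_k$ be the periodic primitive of $J_k$ with mean zero. Both $2^{-k}J_k'$ and $2^kK_k$ have the form $\theta_k*J_k$ with a fixed Schwartz function $\theta$. Therefore
$$2^{-k}|J_k'(x+y)|+2^k|K_k(x+y)|\le C(1+2^k|y|)^{3/4}J_k^*(x).$$
If $2^kh\le1$, the integral in (2.7) is thus $O(M^32^khJ_k^*(x))$. If $2^kh>1$, it equals
$$\frac{K_k(x+hB(x))-K_k(x)}h-B(x)J_k(x),$$
and the fraction is $O(M(2^kh)^{-1/4}J_k^*(x))$. This proves (2.4). Finally, (2.5) follows from $\psi_k*(JB)=BJ_k+O(M2^{-k/3})$. ∎

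**LEMMA 2.2.** *Let $J$ vanish outside $[a,b]$, let $\sigma>0$, and let the hypotheses of Lemma 2.1 hold for $\nu=\chi_1\mu$. Put $\sigma_n=\|L_h\|_{(2)}$. For each $0<\gamma'<\gamma$, all large $n$ and $1\le p\le\infty$,*
$$\|P(W_n\le\cdot)-\Phi(\cdot/\sigma_n)\|_p\le C(\varepsilon(h)+h^{\gamma'}),\qquad |\sigma_n-\sigma|\le C\sum_{2^kh>1}\lambda_k. \tag{2.8}$$

PROOF. The second bound follows from $\sigma=\|L\|_{(2)}$, and shows that $\sigma_n\to\sigma$. For $p=1$, the first bound follows from (2.1) and (2.4), since the distance is at most $E|W_n+L_h|$. By interpolation, as in [1], only $p=\infty$ remains.

The variable $Z=L_h/\sigma_n$ is standard normal and independent of the process $B-Z\,E[ZB(\cdot)]$. Define $M'$ from this process as $M$ was defined from $B$. By Cauchy–Schwarz, $|M-M'|\le|Z|$. Hence the events $\{Z+V_h/\sigma_n\le x\}$ and $\{Z\le x\}$ can differ only if
$$|Z-x|\le C\varepsilon(h)M'^3(1+|Z|)^3.$$
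For $v>0$,
$$P\{|Z-x|\le v(1+|Z|)^3\}\le\sum_{j\ge0}2v(2+j)^3\Phi'(j)\le Cv.$$
Conditioning on $M'$, we see that $V_h$ changes the d.f. by $O(\varepsilon(h))$. By Markov's inequality, the remaining errors in (2.1) and (2.4) change it by a further $O(h^{\gamma r/(r+1)})$. Take $r$ large. ∎

PROOF OF THEOREM 1.1 (i). Assume $H(\alpha,\delta)$, allowing $\alpha=\delta=0$ for the moment. We may take $|J|_\alpha\le1$. By (2.3), $\sum2^{k\delta}\lambda_k<\infty$. The lemmas apply with $s=\max(\delta-\alpha,0)$, for which $\gamma>\delta$. Choose $\gamma'>\delta$.

If $\tau_n\to\sigma$, then $\|\Phi(\cdot/\sigma_n)-\Phi(\cdot/\tau_n)\|_p$ is of exact order $|\tau_n-\sigma_n|$. By (2.2) and (2.8), the series (1.1) for $W_n/\tau_n$ therefore converges if and only if
$$\sum_nn^{-1+\delta/2}|\tau_n-\sigma_n|<\infty. \tag{2.9}$$
Take $\tau_n=\sigma$. If $\delta>0$, the sum is at most $C\sum2^{k\delta}\lambda_k$. If $\delta=0<\alpha$, it is at most $C\sum k\lambda_k\le C\sum k2^{-k\alpha}$. ∎

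*Remark 2.1.* For $\tau_n=(\operatorname{Var}W_n)^{1/2}$ we have $|\tau_n-\sigma_n|\le\|W_n+L_h\|_{(2)}\le C(\varepsilon(h)+h^\gamma)$. So (2.9) holds for this scaling under $H(0,0)$ as well.

## 3. The lower bound

We prove Theorem 1.1 (ii), allowing $\alpha=\delta=0$. Suppose $H(\alpha,\delta)$ fails. Then $\alpha\le\delta$.

*Step 1: Localization.* Put $\delta_0=\alpha$ and $\delta_{j+1}=\min\{\delta,\delta_j+(1-\delta)/8\}$. Let $j\ge1$ be the least index for which $H(\alpha,\delta_j)$ fails, and put $s=\delta_{j-1}-\alpha$. Then $\|\Delta_k(\chi\mu)\|_1=O(2^{-ks})$ for every cutoff; this is trivial if $j=1$. Also $\gamma=(1+3\delta_{j-1})/4>\delta_j$. Divergence for $\delta_j$ implies divergence for $\delta$. We therefore replace $\delta$ by $\delta_j$, and may use Lemma 2.1 with $\gamma>\delta$.

For a Lipschitz function $A$ and a finite measure $\nu$ on $\mathbb T$,
$$\|S_k(A\nu)-AS_k\nu\|_1\le C2^{-k},\qquad \|D_iS_m(A\nu)-AD_iS_m\nu\|_1\le C. \tag{3.1}$$
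Indeed, $\|\theta_k*(A\nu)-A(\theta_k*\nu)\|_1\le C\int|y\theta_k(y)|\,dy\le C2^{-k}$. For $k\ge1$, the operator $D_i\Delta_k$ is convolution with $2^{k\delta}\theta_k$ for a fixed $\theta$, and $\sum2^{k(\delta-1)}<\infty$.

It follows that $\Lambda_m(A\nu)\le C(1+\Lambda_m(\nu))$. Hence there is $t_0\in(0,1)$ such that $\Lambda_m(\chi\mu)$ is unbounded for every cutoff with $\chi(t_0)>0$. Otherwise, by compactness, every cutoff would be a smooth multiple of a finite sum of cutoffs with bounded $\Lambda_m$. In particular, $t_0$ lies in the support of $\mu$.

*Step 2: Reduction to a perturbation.* Fix $0<a<t_0<b<1$. Let $\mathcal C$ be the closure in $|\cdot|_\alpha$ of the nonnegative Lipschitz functions vanishing outside $[a,b]$. It is a complete metric space. Put
$$d(\xi,\xi')=\int|P(\xi\le x)-P(\xi'\le x)|e^{-|x|}\,dx,$$
$$d_n(J)=\inf_{N\text{ normal}}d(W_n,N),\qquad \Theta(J)=\sum_{n\ge1}n^{-1+\delta/2}d_n(J).$$

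It suffices to find $J\in\mathcal C$ with $J(t_0)>0$ and $\Theta(J)=\infty$. Such a $J$ has $\sigma>0$. If $\widetilde G_n$ is the d.f. of $(W_n-b_n)/\tau_n$, Hölder's inequality gives $d_n\le2\tau_n^{1/p}\|\widetilde G_n-\Phi\|_p$. The sequence $W_n$ is tight by (2.1). So if $\tau_n$ exceeds a suitable constant, $\widetilde G_n$ puts mass at least $0.9$ on an interval of length $0.1$, and $\|\widetilde G_n-\Phi\|_p\ge c$. Since $d_n\le2$, in either case $d_n\le C\|\widetilde G_n-\Phi\|_p$. Finally, $J$ may be rescaled to have integral one.

For each sample, $W_n$ is continuous in $J\in\mathcal C$. Thus $d_n$ is continuous and $\Theta$ is lower semicontinuous. Lipschitz functions $J_0$ with $J_0(t_0)>0$ are dense in $\mathcal C$. We shall show that *$\Theta$ is unbounded in every neighborhood of each such $J_0$.* Baire's theorem then makes $\{\Theta=\infty\}$ dense, which is enough.

*Step 3: Test functions.* Fix $J_0$, and put
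$$L_0=\int J_0B\,d\mu,\qquad \sigma_0^2=EL_0^2,\qquad \rho(t)=E[L_0B(t)].$$
The function $\rho$ is Lipschitz and positive on $(0,1)$. Let $w_0(z)=z|z|^\delta$ and $w_1(z)=|z|^{1+\delta}$. The index $i=0$ is used only if $\alpha=0<\delta$.

The function $x\mapsto E[w_i(B(t_0))\mid L_0=x]$ is not affine. For $i=1$ it is even and unbounded, and for $i=0$ it grows faster than linearly. Hence there is $g_i\in C_c^\infty(\mathbb R)$ with
$$Eg_i(L_0)=E[L_0g_i(L_0)]=0,\qquad A_i(t_0)\ne0, \tag{3.2}$$
where $A_i(t)=E[g_i(L_0)w_i(B(t))]$. By symmetry, $g_i$ may be taken to have the parity of $w_i$.

The function $A_i$ is Lipschitz near $t_0$. To see this, write $B(t)=\sqrt{t(1-t)}\,Z$ and $L_0=vZ+(\sigma_0^2-v^2)^{1/2}Z'$, with independent standard normal $Z,Z'$ and $v=\rho(t)/\sqrt{t(1-t)}$. Then use the fact that $Eg_i(x+\sqrt y\,Z')$ is Lipschitz in $(x,y)\in\mathbb R\times[0,\infty)$.

Choose a closed interval about $t_0$, inside $(a,b)$, on which $J_0$ and the $A_i$ have no zeros. Extend the $A_i$ from this interval to Lipschitz functions without zeros on $\mathbb T$. Take a cutoff $\chi$ supported in the interval with $\chi(t_0)=1$, and put $\nu=\chi\mu$ and $\Lambda_m=\Lambda_m(\nu)$. From now on, constants may depend on these choices, but not on $m$, $n$, or the parameter $\eta$ below.

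*Step 4: A polynomial.* The sequence $\Lambda_m$ is unbounded and $O(2^m)$. So there are $m$ with $\Lambda_m$ arbitrarily large and $\Lambda_{m+3}\le16\Lambda_m$: start from any large value and advance in steps of three until the inequality holds. For such $m$ we construct an index $i$ and a real trigonometric polynomial $P$ of degree less than $2^{m+1}$ with
$$|P|_\alpha\le1,\qquad \Big|\int A_i\,D_iP\,d\nu\Big|\ge c\Lambda_m-C. \tag{3.3}$$

If $\alpha=0$, choose $i$ with $\|D_iS_m\nu\|_1\ge\Lambda_m/2$. When $\delta=0$ and $\Lambda_m$ is large, this forces $i=1$. Take
$$P=c\,S_m\operatorname{sgn}\big(D_iS_m(A_i\nu)\big).$$
The integral in (3.3) is then $\pm c\|D_iS_m(A_i\nu)\|_1$.

If $\alpha>0$, take $i=1$ and
$$P=c\sum_{k=1}^m2^{k(\delta-\alpha)}D_1^{-1}\Delta_k\operatorname{sgn}\big(\Delta_k(A_1\nu)\big).$$
The $k$th term is $O(2^{-k\alpha})$ and has derivative $O(2^{k(1-\alpha)})$, so $|P|_\alpha\le1$ for small $c$. The integral is $c\sum_{k=1}^m2^{k(\delta-\alpha)}\|\Delta_k(A_1\nu)\|_1$.

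In both cases (3.1) gives (3.3). Now apply Lemma 2.1 to $(P,\nu)$, and write $Y=Y_h(P,\nu)$ and $e_n=\varepsilon(h)+h^\gamma$. The $\lambda_k$ are bounded and $|Y|\le CM$. Also $\psi_k*P=0$ for $k\ge m+3$. Thus (2.2)–(2.4) yield
$$\|Y-L_h\|_{(2)}\le Ce_n\le C,\qquad \|L_h\|_{(2)}\le C,\qquad \sum_nn^{-1+\delta/2}e_n\le C(1+\Lambda_m). \tag{3.4}$$

*Step 5: Distance from the normal family.* Let $J=J_0+\eta\chi P$ with $\eta>0$ small. Then $J\in\mathcal C$ and $|J-J_0|_\alpha\le C\eta$. Since $J_0$ and $\chi$ are Lipschitz,
$$Y_h(J,\chi_1\mu)=L_0+\eta Y+O(hM^2).$$
By (2.1),
$$-W_n=N+\eta(Y-L_h)+R,\qquad N=L_0+\eta L_h,\qquad \|R\|_{(2)}\le Ch^\gamma.$$
Here $N$ is centered normal with standard deviation $\sigma_0+O(\eta)$. With $\omega_n=\eta e_n+h^\gamma$, we have $\|W_n+N\|_{(2)}\le C\omega_n$.

Let $f$ be a primitive of $g=g_i$, and put $\ell_n=E[g(L_0)Y]$. By (3.2), $g(L_0)$ is orthogonal to every centered variable that is jointly Gaussian with $L_0$. In particular, it is orthogonal to $L_h$ and to $B(t)$. Since
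$$|f(N+x)-f(N)-g(L_0)x|\le C|x|(|x|+|N-L_0|),$$
we obtain
$$Ef(-W_n)-Ef(N)=\eta\ell_n+O(\eta^2e_n+h^\gamma). \tag{3.5}$$

Choose a normal $N'$ with $d(-W_n,N')\le d_n(J)+h^\gamma$. As $d_n(J)\le d(-W_n,N)\le C\omega_n$, we have $d(N,N')\le C\omega_n$. For small $\eta$ and $n\ge n_1$, with $n_1$ independent of $m$, the means and standard deviations of $N$ and $N'$ then differ by $O(\omega_n)$. Indeed, closeness in $d$ forces closeness of the parameters, and the two parameter derivatives of a normal d.f. are linearly independent.

By (3.2), the gradient of $(x,y)\mapsto Ef(x+yZ)$ vanishes at $(0,\sigma_0)$. Consequently
$$|Ef(N')-Ef(N)|\le C(\eta+\omega_n)\omega_n\le C(\eta^2e_n+h^\gamma).$$
Also $|Ef(-W_n)-Ef(N')|\le C\,d(-W_n,N')$, because $g$ has compact support. With (3.5), this gives
$$\eta|\ell_n|\le C\big(d_n(J)+\eta^2e_n+h^\gamma\big),\qquad n\ge n_1.$$
For $n<n_1$ we have $|\ell_n|\le C$. Summing and using (3.4),
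$$\eta\Big|\sum_{n\ge1}n^{-1+\delta/2}\ell_n\Big|\le C\big(\Theta(J)+\eta^2\Lambda_m+1\big). \tag{3.6}$$

*Step 6: Evaluation of the series.* Since $E[g(L_0)B(t)]=0$,
$$\ell_n=\int d\nu(t)\,E\Big[g(L_0)\int_0^{B(t)}\{P(t+hz)-P(t)\}\,dz\Big].$$
The interchanges below are justified because $P$ is Lipschitz and $\delta<1$. Let $\pm$ be the sign of a real number $x$. Substituting $z=\pm y\sqrt n$ gives
$$\sum_nn^{-1+\delta/2}\int_0^x\{P(t+hz)-P(t)\}\,dz=\pm\int_0^\infty\{P(t\pm y)-P(t)\}\sum_{n<x^2/y^2}n^{(\delta-1)/2}\,dy.$$
The inner sum is $2(1+\delta)^{-1}(|x|/y)^{1+\delta}+O(1)$, and it vanishes for $y>|x|$. Put
$$I_\pm(t)=\int_0^1\{P(t\pm y)-P(t)\}\,y^{-1-\delta}\,dy.$$
As $|P|\le1$, the preceding expression equals
$$\frac{w_0(x)(I_++I_-)+w_1(x)(I_+-I_-)}{1+\delta}+O(1+|x|^3).$$
Set $x=B(t)$. By parity, $E[g_i(L_0)w_{1-i}(B(t))]=0$.

Next, $I_++(-1)^iI_-=c_iD_iP+O(1)$ for a real constant $c_i\ne0$. For $\delta>0$, extend the integrals to $(0,\infty)$ at a cost $O(1)$ and evaluate them on exponentials. For $\delta=0$, use
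$$D_1P(t)=\int_0^{1/2}\{P(t-y)-P(t+y)\}\cot(\pi y)\,dy$$
and the boundedness of $\pi\cot(\pi y)-1/y$ on $(0,1/2]$. We conclude that
$$\sum_nn^{-1+\delta/2}\ell_n=\frac{c_i}{1+\delta}\int A_i\,D_iP\,d\nu+O(1).$$

By (3.3) and (3.6),
$$\Theta(J)\ge(c\eta-C\eta^2)\Lambda_m-C.$$
Fix any sufficiently small $\eta$ and let $\Lambda_m\to\infty$. This proves the assertion in Step 2, and hence Theorem 1.1 (ii). ∎

## 4. The case $\alpha=\delta=0$

PROOF OF THEOREM 1.2 (ii). By Remark 2.1 and Section 3, only the equivalence with (1.2) remains. By the theorems of Zygmund and M. Riesz [15, Chapter VII], a nonnegative integrable function on $\mathbb T$ has an integrable conjugate if and only if it belongs to $L\log L$. Thus $H(0,0)$ says that $q$ exists and $q\log^+q$ is locally integrable.

The measure $\mu$ is the image under $F$ of Lebesgue measure on $\{0<F<1\}$. If $F$ is constant on a subinterval of this set, both conditions fail. Otherwise $Q$ is continuous and $Q(F(x))=x$ there. By de la Vallée Poussin's theorem, $Q'$ exists in $[0,\infty]$ $\mu$-a.e., and the singular part of $\mu$ is its restriction to $\{Q'=\infty\}$. Hence $Q'(F(x))=1/F'(x)$ for almost every such $x$, and
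$$\int_{[a,b)}\log^+Q'\,d\mu=\int_{Q(a)}^{Q(b)}\log^+(1/F'(x))\,dx.$$
The left side is finite for all $a,b$ exactly under $H(0,0)$. Since $\log^+F'$ is integrable, the right side is finite exactly under (1.2). ∎

PROOF OF THEOREM 1.2 (i). We first show that $U$ implies $H(0,0)$. Taking all $\zeta_m=1$ in longer and longer sums shows that $\nu$ has no singular part. Let $v$ be its density, and put
$$v_j=\sum_{2^j\le m<2^{j+1}}(v-S_mv).$$
The average of $|\sum_{j\le k}\pm v_j(x)|$ over all signs is at least $\max_{j\le k}|v_j(x)|$. Thus $U$ makes $\sup_j|v_j|$ integrable. Now $|S_mv|\le C_02^m$. Where $v(x)$ is large, take the largest $j$ with $2C_02^{2^{j+1}}\le v(x)$. Then
$$v_j(x)\ge2^{j-1}v(x)\ge c\,v(x)\log v(x).$$
Hence $v\in L\log L$, as required.

By Section 3, we may therefore assume $H(0,0)$ in both directions. Let $\nu=\chi_1\mu$, and for $J$ vanishing outside $[a,b]$ put
$$L(J)=\int JB\,d\nu,\qquad L^{(m)}(J)=\int JB\,S_m\nu,\qquad \Gamma_m(J)=EL(J)^2-EL^{(m)}(J)^2.$$
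By (2.5) and (2.9), when $\sigma>0$ the series (1.1) converges if and only if $\sum_m|\Gamma_m(J)|<\infty$.

If $U$ holds, then, since the variables are centered Gaussian,
$$\sum_m\|L(J)-L^{(m)}(J)\|_{(2)}=\sqrt{\pi/2}\;E\sum_m\Big|\int JB\,d(\nu-S_m\nu)\Big|\le C\,EM<\infty.$$
This proves convergence.

If $U$ fails, (3.1) and the compactness argument of Step 1 give a point $t_0$ such that the bound in $U$ fails for every cutoff with $\chi(t_0)>0$. Define $\mathcal C$ as in Step 2. By Baire's theorem, it suffices to show that $\sum|\Gamma_m|$ is unbounded near every Lipschitz $J_0\in\mathcal C$ with $J_0(t_0)>0$.

Suppose it is bounded near $J_0$. Take a cutoff $\chi$ supported in $\{J_0>0\}$ with $\chi(t_0)=1$, and let $\rho$ be as in Step 3. We have $L^{(m)}(J_0)=L(J_0)+O(M2^{-m/3})$. So for a fixed small $\eta$, uniformly over Lipschitz $P$ with $|P|\le1$,
$$\Gamma_m(J_0+\eta\chi P)-\Gamma_m(J_0-\eta\chi P)=4\eta\int\rho\chi P\,d(\nu-S_m\nu)+O(2^{-m/3}).$$
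Multiply by $\zeta_m$, sum, and take the supremum over $P$. This bounds $\|\rho\chi\sum\zeta_m(\nu-S_m\nu)\|_1$. Since $\rho$ is bounded below on the support of $\chi$, (3.1) gives the bound in $U$ for $\chi\nu=\chi\mu$, a contradiction. ∎

## 5. Application to particular populations

**COROLLARY 5.1.** *Let $0<\beta<1$ and $1\le p\le\infty$. Suppose that $q$ exists and that $\|(\chi q)(\cdot+y)-\chi q\|_1=O(|y|^\beta)$ for every cutoff. Suppose also that, for some cutoff, the $2^k$th Fourier coefficient of $\chi q$ is not $o(2^{-k\beta})$. Then (1.1) holds for all $J\in\mathcal J_\alpha$ with $\sigma>0$ if and only if $\delta<\alpha+\beta$. If $\alpha+\beta<1$, all these $J$ satisfy*
$$\|G_n-\Phi\|_p=O(n^{-(\alpha+\beta)/2}),$$
*and for some $J$ the exponent cannot be increased.*

PROOF. We have $\|\nu-S_k\nu\|_1=O(2^{-k\beta})$. This gives $U$, and also $H(\alpha,\delta)$ for $\delta<\alpha+\beta$. For $\delta\ge\alpha+\beta$, Condition $H(\alpha,\delta)$ would make the coefficients $o(2^{-k\beta})$; when $\alpha=0$ this is the Riemann–Lebesgue lemma. The rate follows from (2.8) with $s=\beta$ and $\lambda_k=O(2^{-k(\alpha+\beta)})$. Its sharpness follows from divergence at $\delta=\alpha+\beta$. ∎

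*Remark 5.1.* The corollary applies to $q(t)=1+c\sum_{k\ge1}2^{-k\beta}\cos(2\pi2^kt)$ with $c>0$ small. Here $F$ has a density that is positive and Hölder of order $\beta$ on its support. It also applies, with $\beta=1/(1+r)$, to the density proportional to $|x|^r$ on $[-1,1]$, $r>0$, for which $q(t)=c|t-1/2|^{\beta-1}$.

*Remark 5.2.* The two scalings in Theorem 1.2 give different answers. The continuous positive function
$$q(t)=1+\sum_{j\ge1}3^{-j}\cos(2\pi2^{4^j}t)$$
satisfies $H(0,0)$. For $k=4^j$, however, the $2^k$th Fourier coefficient of $\sum_{m<k}(\nu-S_m\nu)$ is $\frac12(4/3)^j\int\chi+o(1)$. So $U$ fails.

## Appendix

PROOF OF (2.1). Write $X_i=Q(U_i)$ with uniform $U_i$, and let $B_n$ be their empirical process. With $K(x)=\int_0^xJ$, the identity $T(F_n)-T(F)=-\int(K\circ F_n-K\circ F)\,dx$ used in [4] becomes
$$W_n=-\int d\mu(t)\int_0^{B_n(t)}J(t+hz)\,dz.$$
Komlós, Major and Tusnády [13] provide a coupling with
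$$P\{\sup|B_n-B|>h(C\log n+x)\}\le Ce^{-cx},\qquad x>0.$$
This handles the integral against $\chi_1\mu$.

The integral against $(1-\chi_1)\mu$ vanishes unless $h\sup|B_n|\ge c$. By the Dvoretzky–Kiefer–Wolfowitz inequality, that event has probability $O(e^{-cn})$. The integral is at most $|W_n|+C|J|_0\sqrt n$, and hence at most $C|J|_0\sqrt n\,(1+\xi_n)$, where $\xi_n=\max(|F_n^{-1}(a)|,|F_n^{-1}(b)|)$. If $\xi_n>x$, at least $n\min(a,1-b)$ of the $|X_i|$ exceed $x$. Thus, for $x\ge x_0$,
$$P(\xi_n>x)\le2^n(Cx^{-\kappa})^{n\min(a,1-b)}\le x^{-cn}.$$
So $\|\xi_n\|_{(2r)}$ is bounded for large $n$, and Cauchy–Schwarz completes the proof. ∎

PROOF OF (2.3) FOR $\alpha=0$. The argument is a form of the $H^1$–BMO duality of Fefferman and Stein [8]. Assume $|J|\le1$, so that $J_k^*\le C$. For $1\le k<m$ we have $2^{k\delta}\nu_k=\theta_k*D_0S_m\nu$, where $\theta$ has Fourier transform $|\xi|^{-\delta}(\varphi(\xi)-\varphi(2\xi))$.

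An *atom* is a function $w$ supported on an arc $I$, with $\int w=0$ and $|w|\le1/|I|$. The atomic decomposition [6] states that an integrable function of mean zero with integrable conjugate is a sum $\sum c_jw_j$ of multiples of atoms. Here $\sum|c_j|$ is at most a constant times the sum of the two $L_1$ norms. Apply this to $D_0S_m\nu$. It then suffices to prove
$$\sum_{k\ge1}\int J_k^*|\theta_k*w|\le C\qquad\text{for every atom }w.$$

If $2^k|I|\le1$, then $\|\theta_k*w\|_1\le C2^k|I|$. If $2^k|I|>1$, the integral of $|\theta_k*w|$ outside the concentric arc $3I$ is at most $C/(2^k|I|)$. These contributions have a bounded sum. By Parseval's identity, $\sum_k\|\theta_k*w\|_2^2\le C/|I|$. By Cauchy–Schwarz, it remains to show that
$$\sum_{2^k|I|>1}\int_{3I}(J_k^*)^2\le C|I|. \tag{A.1}$$

Split $J$ into its restrictions to $5I$ and to the complement; an arc of length at least one is the whole circle. Since $J_k=\vartheta_k*J_k$ for a fixed Schwartz function $\vartheta$, Cauchy–Schwarz gives
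$$J_k^*(x)^2\le C\int|J_k(x+y)|^2\,2^k(1+2^k|y|)^{-3/2}\,dy.$$
Thus $\|J_k^*\|_2\le C\|J_k\|_2$, and Parseval's identity proves (A.1) for the first part.

For the second part, let $x\in3I$. If $|y|\le|I|/2$, then $|J_k(x+y)|\le C/(2^k|I|)$. If $|y|>|I|/2$, the weight in the definition of $J_k^*$ is at most $C(2^k|I|)^{-3/4}$. Hence $J_k^*(x)\le C(2^k|I|)^{-3/4}$, and (A.1) follows. ∎

PROOF OF (2.6). Assume $|J|\le1$. By bounded almost everywhere approximation, we may take $J$ continuous. Let $K(x)=\int_0^xJ$, $\bar K(x)=\int_0^xK$ and $\xi_t=t+hB(t)$. Itô's formula gives
$$\bar K(\xi_v)=\int_0^vK(\xi_t)\,dt+h\int_0^vK(\xi_t)\,dB(t)+O(h^2).$$
Taylor's formula, followed by integration by parts for $K(v)B(v)$, gives
$$\bar K(\xi_v)=\int_0^vK(t)\,dt+h\int_0^vK(t)\,dB(t)+h\int_0^vJB\,dt+O(h^2M^2).$$
Subtracting and dividing by $h$,
$$\int_0^vu\,dt=-\int_0^v[K(\xi_t)-K(t)]\,dB(t)+O(hM^2).$$
The integrand is at most $h|B(t)|$ in absolute value. Write $dB=dw-B(t)(1-t)^{-1}dt$ with $w$ a Brownian motion. The Burkholder–Davis–Gundy inequality bounds the supremum of the martingale part by $C_rh$ in $\|\cdot\|_{(r)}$. The drift part obeys the same bound, because $\|B(t)^2\|_{(r)}\le C_r(1-t)$. ∎

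## REFERENCES

[1] Ahmad, I. A. (1983). On $L_p$-convergence rates for statistical functions with application to $L$-estimates, *Ann. Inst. Statist. Math.*, **35**.

[2] Anastassiou, G. A. and Rychlik, T. (1999). Refined rates of bias convergence for generalized $L$-statistics in the i.i.d. case, *Applicationes Math.*, **26**, 437–455.

[3] Bjerve, S. (1977). Error bounds for linear combinations of order statistics, *Ann. Statist.*, **5**, 357–369.

[4] Boos, D. D. and Serfling, R. J. (1979). On Berry-Esseen rates for statistical functions with application to $L$-estimates, Florida State University Statistics Report No. M499.

[5] Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach, *Bernoulli*, **13**, 581–599.

[6] Coifman, R. R. and Weiss, G. (1977). Extensions of Hardy spaces and their use in analysis, *Bull. Amer. Math. Soc.*, **83**, 569–645.

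[7] Egorov, V. A. (1973). On the rate of convergence to normal law which is equivalent to the existence of a second moment, *Theory Prob. Appl.*, **18**.

[8] Fefferman, C. and Stein, E. M. (1972). $H^p$ spaces of several variables, *Acta Math.*, **129**, 137–193.

[9] Gribkova, N. (2017). Cramér type large deviations for trimmed $L$-statistics, *Probab. Math. Statist.*, **37**, 101–118.

[10] Helmers, R. (1981). A Berry-Esseen theorem for linear combinations of order statistics, *Ann. Prob.*, **9**, 342–347.

[11] Heyde, C. C. (1967). On the influence of moments on the rate of convergence to the normal distribution, *Z. Wahrsch. Verw. Gebiete*, **8**, 12–18.

[12] Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). Optimal normal approximation for symmetric statistics, arXiv:2610.02724.

[13] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I, *Z. Wahrsch. Verw. Gebiete*, **32**, 111–131.

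[14] Peetre, J. (1975). On spaces of Triebel–Lizorkin type, *Ark. Mat.*, **13**, 123–130.

[15] Zygmund, A. (1959). *Trigonometric Series*, Vol. I, 2nd ed., Cambridge University Press.
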